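# Breakdown points of M-estimators in linear models beyond regular variation and subadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The breakdown point of regression M-estimators is studied for fixed designs of full rank. The score function $\varphi$ is assumed to be continuous, even, unbounded and nondecreasing on $[0,\infty)$. Mizera and Müller determined the breakdown point up to one observation when $\varphi$ is also subadditive and regularly varying with exponent $r$. Here it is determined with the same accuracy without either hypothesis. Their bounds are shown to hold at all designs if and only if $\limsup_{t\to\infty}\omega(\lambda t)/\varphi(t)=\lambda^r$ for all $\lambda>1$, where $\omega$ is the modulus of continuity of $\varphi$. This identifies the estimators in the class that attain the highest equivariant breakdown point at every design. The gap of one observation is then closed for convex $\varphi$ and, at almost all data, for redescending $\varphi$ satisfying a mild smoothness condition. In the latter case the exact value can depend on the uncorrupted data.

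*AMS subject classification:* Primary 62F35; Secondary 62J05, 26A12.

*Key words and phrases:* Breakdown point, fixed design, linear model, M-estimator, Matuszewska index, modulus of continuity.

## 1 Introduction

Let
$$y=X\beta+\varepsilon$$
be a linear model with observations $y\in\mathbb R^N$, parameter $\beta\in\mathbb R^p$ and a design matrix $X=(x_1,\dots,x_N)^T$, always assumed to have rank $p$. Given a *score function* $\varphi$, the *M-estimator* $\hat\beta(y,X)$ is the set of minimizers of
$$D(\beta,y)=\sum_{n=1}^N\varphi(y_n-x_n^T\beta).$$
Only the observations are exposed to gross errors. The *breakdown point* is $\varepsilon^*=\varepsilon^*(\hat\beta,y,X)=m/N$, where $m$ is the least number with the following property: as $z$ runs over the vectors differing from $y$ in at most $m$ coordinates, the minimizers of $D(\cdot,z)$ form an unbounded set.

Let $d=d(X)$ be the least number of nonzero coordinates of a vector $X\beta$ with $\beta\ne0$. Regression equivariance implies (Müller, 1995) that
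$$N\varepsilon^*\le\lfloor (d+1)/2\rfloor. \tag{1}$$

For the location model, Huber (1984) showed that suitable M-estimators with unbounded $\varphi$ have breakdown point $1/2$. For regression with fixed design, He et al. (1990) and Ellis and Morgenthaler (1992) treated the $L_1$ estimator. The general result is due to Mizera and Müller (1999). For $r\ge0$, with $0^0=0$ and $E\subseteq\{1,\dots,N\}$, let
$$\mathcal M(X,r)=\min\Big\{\operatorname{card}E:\ \sum_{n\in E}|x_n^T\beta|^r\ge\sum_{n\notin E}|x_n^T\beta|^r\ \text{ for some }\beta\ne0\Big\}.$$
By their Proposition 1, $\mathcal M(X,r)$ is nonincreasing in $r$, and $\mathcal M(X,0)$ is the right side of (1). Their main theorem states that
$$\mathcal M(X,r)\le N\varepsilon^*\le\mathcal M(X,r)+1 \tag{2}$$
if $\varphi$ is even, unbounded, nondecreasing on $[0,\infty)$, subadditive up to a constant, and regularly varying with exponent $r\in[0,1]$. The case $r=1$, including the $L_1$ and Huber estimators, was pursued by Mizera and Müller (2001), Giloni and Padberg (2004) and Flores (2015).

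There is a parallel theory in sparse recovery. For subadditive costs, exact recovery is characterized by a null space property, and there are rules for comparing different costs; see Gribonval and Nielsen (2007) and Liu, Jin and Gu (2015).

As far as we know, three questions have remained open. What replaces (2) when $\varphi$ is not subadditive or not regularly varying? For precisely which $\varphi$ is (2) true? Which of its two values is the actual one? We answer the first two for all continuous, even, unbounded $\varphi$ that are nondecreasing on $[0,\infty)$. We answer the third for convex $\varphi$ and, at almost all $y$, for sufficiently smooth redescending $\varphi$.

Section 2 contains the general bounds and the necessary and sufficient condition for (2). Section 3 compares this condition with the earlier ones. Exact values are derived in Section 4 and applied to particular estimators in Section 5. The proofs are collected in Section 6.

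## 2 The main results

The following two conditions are assumed throughout.

(A) Shape: $\varphi$ is continuous, even, nondecreasing on $[0,\infty)$, and $\varphi(0)=0$.

(B) Unboundedness: $\varphi(t)\to\infty$ as $t\to\infty$.

The *modulus of continuity* of $\varphi$, which Huber (1984) used in the location model, is
$$\omega(t)=\sup_{s\in\mathbb R}\{\varphi(s+t)-\varphi(s)\}\in[0,\infty].$$
It is even and subadditive, $\omega\ge\varphi$, and $|\varphi(s+t)-\varphi(s)|\le\omega(t)$. For $t\ge0$ the supremum may be restricted to $s\ge0$, so $\omega$ is nondecreasing on $[0,\infty)$. Consequently, $\omega$ is either finite everywhere or infinite at every $t\ne0$.

For $E\subseteq\{1,\dots,N\}$, put
$$G_E(\beta)=\sum_{n\notin E}\varphi(x_n^T\beta)-\sum_{n\in E}\omega(x_n^T\beta).$$
Thus the retained observations enter through $\varphi$ and the corrupted ones through $\omega$. When $\omega=\varphi$, this is the difference that occurs in the null space property. Define
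$$\mathcal M(X,\varphi)=\min\Big\{\operatorname{card}E:\ \liminf_{\|\beta\|\to\infty}G_E(\beta)<\infty\Big\},$$
$$\mathcal M^+(X,\varphi)=\min\Big\{\operatorname{card}E:\ \inf_\beta G_E(\beta)=-\infty\Big\}.$$
Both numbers are at least 1.

**Theorem 1.** *Suppose that (A) and (B) hold. Then, for all $X$ and $y$,*
$$\mathcal M(X,\varphi)\le N\varepsilon^*\le\mathcal M^+(X,\varphi)\le\mathcal M(X,\varphi)+1. \tag{3}$$
*If also $\varphi(\lambda t)-\varphi(t)\to\infty$ as $t\to\infty$ for every $\lambda>1$, then, for Lebesgue almost every $X$, the equality $N\varepsilon^*=\mathcal M(X,\varphi)$ holds for all $y$.*

To make (3) explicit we use
$$\kappa=\limsup_{t\to\infty}\frac{\omega(t)}{\varphi(t)},\qquad \Lambda(\lambda)=\limsup_{t\to\infty}\frac{\omega(\lambda t)}{\varphi(t)}\quad(\lambda>1).$$
The properties of $\omega$ give $1\le\kappa\le\Lambda(\lambda)\le\lceil\lambda\rceil\kappa$. The value $\kappa=\infty$ is allowed.

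**Proposition 1.** *Suppose that (A) and (B) hold. Then, for all $X$ and $y$,*
$$N\varepsilon^*\le\Big\lfloor\frac{d}{1+\kappa}\Big\rfloor+1.$$
*If $\varphi$ is slowly varying, or if $X=(1,\dots,1)^T$, then also $N\varepsilon^*\ge d/(1+\kappa)$. In particular, $\varepsilon^*=1/N$ at all designs if and only if $\kappa=\infty$.*

The next theorem characterizes each of the two inequalities in (2). "All $X$" refers to designs of all sizes $N\times p$.

**Theorem 2.** *Suppose that (A) and (B) hold, and let $r\ge0$.*

*(a) $N\varepsilon^*\ge\mathcal M(X,r)$ for all $X$ and $y$ if and only if $\Lambda(\lambda)\le\lambda^r$ for all $\lambda>1$.*

*(b) $N\varepsilon^*\le\mathcal M(X,r)+1$ for all $X$ and $y$ if and only if $\Lambda(\lambda)\ge\lambda^r$ for all $\lambda>1$.*

*Hence (2) holds for all $X$ and $y$ if and only if*
$$\limsup_{t\to\infty}\frac{\omega(\lambda t)}{\varphi(t)}=\lambda^r\quad\text{for all }\lambda>1. \tag{4}$$
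*If the condition on $\Lambda$ in (a) or (b) fails, then there are $\delta>0$ and designs with $p=1$ and arbitrarily large $N$ at which the corresponding bound is violated by at least $\delta N$, for all $y$.*

A general score function therefore has two exponents,
$$a=\inf_{\lambda>1}\frac{\log\Lambda(\lambda)}{\log\lambda},\qquad b=\sup_{\lambda>1}\frac{\log\Lambda(\lambda)}{\log\lambda}. \tag{5}$$
They give
$$\mathcal M(X,b)\le N\varepsilon^*\le\mathcal M(X,a)+1,$$
each inequality being asserted when its exponent is finite. For every individual $\varphi$, neither exponent can be improved.

Taking $r=0$ in (a) and using (1), we obtain the optimal estimators.

**Corollary 1.** *Under (A) and (B), equality holds in (1) for all $X$ and $y$ if and only if $\varphi$ is slowly varying and $\omega(t)/\varphi(t)\to1$ as $t\to\infty$.*

## 3 Discussion of the conditions

The two additional hypotheses of Mizera and Müller (1999) are as follows.

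(C) Subadditivity: for some $L$, $\varphi(s+t)\le\varphi(s)+\varphi(t)+L$ for all $s,t\ge0$.

(D) Regular variation: $\varphi(\lambda t)/\varphi(t)\to\lambda^r$ as $t\to\infty$, for all $\lambda>0$.

Slow variation is (D) with $r=0$. Condition (C) says that $\omega-\varphi$ is bounded, so it implies $\kappa=1$. Condition (D) implies $\Lambda(\lambda)=\kappa\lambda^r$. Together they give (4), and so Theorem 2 contains the earlier theorem. Among regularly varying functions, the exact substitute for (C) is $\kappa=1$.

When $\kappa=1$, the numbers $a$ and $b$ are the upper Matuszewska and upper Karamata indices of $\varphi$; see Bingham, Goldie and Teugels (1987, Section 2.1). This identification is not needed below.

In the following examples, $\varphi$ is specified for $t>0$.

*Condition (C) is not necessary.* The Fair function $\varphi(t)=t-\log(1+t)$ has $\omega(t)=t$. It violates (C) and satisfies (4) with $r=1$.

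*Condition (D) and a bounded derivative are not sufficient.* Let $\varphi'(t)=1+\sin\sqrt t$. Then $\varphi(t)=t+O(\sqrt t)$. Since $\varphi'$ is close to its maximum 2 on arbitrarily long intervals, $\omega(t)=2t$. Thus $\kappa=2$, and by Proposition 1 the breakdown point in the location model tends to $1/3$.

*Condition (D) is not necessary.* Let $\varphi(t)=t^{1/2}$ for $t\le e$, and
$$\varphi(t)=t^{\,1/2+(\sin\log\log t)/10}\quad\text{for }t>e.$$
For $t>e$,
$$\rho(t)=\frac{t\varphi'(t)}{\varphi(t)}=\frac12+\frac{\sin\log\log t+\cos\log\log t}{10}\in(0,1).$$
Hence $\varphi(t)/t$ decreases, $\varphi$ is subadditive, and $\omega=\varphi$. Moreover, $\varphi(\lambda t)/\varphi(t)=\lambda^{\rho(t)+o(1)}$. So (D) fails, whereas (4) holds with $r=1/2+\sqrt2/10>0.64$. This exponent exceeds the order of growth of $\varphi$, because $\varphi(t)\le t^{0.6}$ for $t\ge1$.

*A single exponent need not exist.* For $\varphi(t)=t^{1/2}\exp\{(\sin\log t)/10\}$ we have $\omega=\varphi$ for the same reason, and
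$$\Lambda(\lambda)=\lambda^{1/2}\exp\big\{\tfrac15\big|\sin(\tfrac12\log\lambda)\big|\big\}.$$
Here $a=0.5$ and $b=0.6$, so no $r$ makes (2) true at all designs.

## 4 Special cases: redescending and convex score functions

We now ask which value in (3) is attained. We first use the following conditions.

(R) Redescent: $\varphi(t+1)-\varphi(t)\to0$ as $t\to\infty$.

(S) Smoothness: outside a countable set, $\varphi$ has a derivative $\psi$, and $\psi$ takes each value at most countably many times.

Both hold if $\varphi$ is unbounded and real analytic on $(0,\infty)$ with $\psi(t)\to0$ as $t\to\infty$. This covers the Student and slash likelihoods and $|t|^r$ for $0<r<1$.

For $S\subseteq\{1,\dots,N\}$, let
$$Q_S(y)=\min_\beta\sum_{n\in S}\varphi(y_n-x_n^T\beta),\qquad Q_\emptyset=0.$$
Call a pair $(E,Z)$ of disjoint index sets *admissible* if $\operatorname{card}E=\mathcal M(X,\varphi)$ and $Z=\{n:x_n^T\beta=0\}$ for some $\beta\ne0$. A sequence $\beta^k$ is a *$Z$-sequence* if $x_n^T\beta^k=0$ for $n\in Z$ and $|x_n^T\beta^k|\to\infty$ for $n\notin Z$.

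Let $\gamma(E,Z)\in[-\infty,\infty]$ be the infimum of $\liminf_k G_E(\beta^k)$ over all $Z$-sequences. These finitely many constants depend only on $X$ and $\varphi$. With $E^c$ denoting the complement of $E$, put
$$\Delta(y)=\max_{(E,Z)\text{ admissible}}\{Q_{E^c}(y)-Q_Z(y)-\gamma(E,Z)\}.$$

**Theorem 3.** *Suppose that (A), (B) and (R) hold. Then the following is true for every $X$.*

*(a) If $\Delta(y)>0$, then $N\varepsilon^*=\mathcal M(X,\varphi)$. If $\Delta(y)<0$, then $N\varepsilon^*=\mathcal M(X,\varphi)+1$.*

*(b) $\min_y\varepsilon^*(\hat\beta,y,X)=\mathcal M(X,\varphi)/N$.*

*(c) If (S) also holds, then for Lebesgue almost every $y$,*
$$N\varepsilon^*=\begin{cases}\mathcal M(X,\varphi)&\text{if }\Delta(y)\ge0,\\ \mathcal M(X,\varphi)+1&\text{if }\Delta(y)<0.\end{cases}$$

Thus the estimator withstands one more outlier when the retained observations fit the model well enough. Dependence on the configuration of the sample is familiar for bounded $\varphi$ (Huber, 1984). Section 5 shows that it occurs even under (A)–(D).

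For convex $\varphi$ there is no such dependence. Let $c=\lim_{t\to\infty}\varphi(t)/t\in(0,\infty]$.

**Theorem 4.** *Suppose that $\varphi$ is convex and satisfies (A) and (B). Then, for all $X$ and $y$, $N\varepsilon^*=\mathcal M(X,1)$ if $c<\infty$, and $N\varepsilon^*=1$ if $c=\infty$.*

The preprint version of Mizera and Müller (1999) proves this for the $L_1$ estimator and conjectures it for the Huber estimator. In view of Mizera and Müller (2001) and Flores (2015), we claim no novelty for estimators of these types. Theorem 4 is included because it covers all convex $\varphi$, whether or not (C) holds.

Two cases are left undecided when $\mathcal M^+(X,\varphi)>\mathcal M(X,\varphi)$. We give no general rule for choosing between the two values if $\varphi$ is neither convex nor redescending. For redescending $\varphi$, we give none at an individual $y$ with $\Delta(y)=0$.

## 5 Applications

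For the nonconvex $L_r$ estimators, Theorem 3 selects the lower value in (2).

**Proposition 2.** *Let $\varphi(t)=|t|^r$ with $0<r<1$. For every $X$ and almost every $y$, $\varepsilon^*=\mathcal M(X,r)/N$.*

A bounded change of $\varphi$ can alter this conclusion. Both functions in the next proposition satisfy (A)–(D).

**Proposition 3.** *(a) Let $\varphi(t)=|t|^{1/2}+1-e^{-|t|}$ and $X=(4,1,1)^T$, so that $\mathcal M(X,1/2)=1$. Then $\varepsilon^*=1/3$ if $\varphi(y_2-y_3)>1$, and $\varepsilon^*=2/3$ if $\varphi(y_2-y_3)<1$.*

*(b) Let $\varphi(t)=|t|+1-e^{-|t|}$ and $X=(2,1,1)^T$, so that $\mathcal M(X,1)=1$. Then $\varepsilon^*=2/3$ at $y=0$.*

By (a), both values in (2) can occur on open sets of data, for one estimator and one design. So no exact formula can depend on $X$ and $\varphi$ alone. By (b), convexity in Theorem 4 cannot be replaced by boundedness of $\varphi(t)-|t|$, the "$L_1$ type" condition of He et al. (1990). The function and configuration in (b) were used by Liu, Jin and Gu (2015) to separate exact from robust sparse recovery.

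## 6 Proofs

We identify $\beta$ with $v=X\beta$ in the column space $V$ of $X$, and write $D(v,z)$ and $G_E(v)$. The norm is the maximum norm. Given $y$, we say that $E$ *breaks* if the minimizers of $D(\cdot,z)$ form an unbounded set as $z$ runs over the vectors equal to $y$ outside $E$. Then $N\varepsilon^*$ is the least cardinality of a set that breaks. The empty set does not break.

The usual proof of (1) applies to sets of minimizers. Split a vector $v\in V$ with $d$ nonzero coordinates as $v'+v''$, where each part has at most $\lfloor(d+1)/2\rfloor$ nonzero coordinates. The sets of minimizers for $y+kv'$ and $y-kv''$ differ by the translation $kv$, so they cannot both stay bounded as $k\to\infty$.

Theorem 1 rests on two lemmas.

**Lemma 1.** *If $\omega(1)=\infty$ and $x_j\ne0$, then $\{j\}$ breaks.*

**Proof.** Suppose that there is $R>0$ such that, whatever value $z_j$ replaces $y_j$, some minimizer $u$ has $\|u\|\le R$. Fix $w\in V$ with $w_j=2R+1$. For $s\ge2R$, take $z_j=s+R+1$. Then $z_j-u_j\ge s+1$ and $0\le z_j-u_j-w_j\le s$. Hence $D(u,z)\le D(u+w,z)$ gives
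$$\varphi(s+1)-\varphi(s)\le\sum_{n\ne j}\varphi(y_n-u_n-w_n)\le N\varphi(\|y\|+R+\|w\|).$$
The left side is also bounded for $0\le s\le2R$. So $\omega(1)<\infty$, a contradiction. □

**Lemma 2.** *Let $\omega$ be finite.*

*(a) For every $z$ and $E$, each minimizer $v$ of $D(\cdot,z)$ satisfies $G_E(v)\le2\sum_{n\notin E}\omega(z_n)$.*

*(b) If $\inf G_E=-\infty$, then $E$ breaks.*

**Proof.** (a) The difference $\varphi(z_n-v_n)-\varphi(z_n)$ is at least $-\omega(v_n)$. It is also at least $\varphi(v_n)-2\omega(z_n)$. Use the first bound for $n\in E$ and the second for $n\notin E$ in the inequality $D(v,z)-D(0,z)\le0$.

(b) Given $v\in V$, put $z_n=y_n$ for $n\notin E$. For $n\in E$, choose $z_n$ with $\varphi(z_n)-\varphi(z_n-v_n)\ge\omega(v_n)-1$. Then
$$D(v,z)-D(0,z)\le G_E(v)+N\omega(\|y\|)+N.$$
On the other hand, $D(u,z)-D(0,z)\ge-N\omega(R)$ whenever $\|u\|\le R$. Given $R$, we can therefore choose $v$ so that no minimizer has norm at most $R$. □

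**Proof of Theorem 1.** If $\omega$ is infinite, then $\mathcal M(X,\varphi)=\mathcal M^+(X,\varphi)=1$ and Lemma 1 proves all assertions. Let $\omega$ be finite.

*The bounds.* By Lemma 2(a), a set $E$ does not break if $G_E(v)\to\infty$ as $\|v\|\to\infty$. This gives the first inequality in (3). Lemma 2(b) gives the second.

For the third, take $E$ with $\operatorname{card}E=\mathcal M(X,\varphi)$ and $v^k\in V$ such that $\|v^k\|\to\infty$ and $G_E(v^k)$ is bounded above. If the coordinates outside $E$ stay bounded, then $G_E(v^k)\to-\infty$. Otherwise $|v_j^k|\to\infty$ along a subsequence for some $j\notin E$, and
$$G_{E\cup\{j\}}(v^k)=G_E(v^k)-\varphi(v_j^k)-\omega(v_j^k)\to-\infty.$$

*Almost every design.* (Liu, Jin and Gu, 2015, Theorem 3, use monotonicity for a related purpose.) Fix $E$. Call $X$ *critical* if $G_E$ is bounded below but does not tend to infinity. The critical designs form a Borel set: $\omega$ is lower semicontinuous, so $\inf_{\|\beta\|\ge R}G_E(\beta)$ is upper semicontinuous in $X$ for each $R\ge0$.

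For $s>0$, let $X_s$ be obtained by multiplying the rows outside $E$ by $s$. Suppose that $X_s$ is critical. As above, there are $\beta^k$ and $j\notin E$ such that $G_E(\beta^k)$, computed for $X_s$, is bounded and $|x_j^T\beta^k|\to\infty$. Replacing $s$ by $s'\in(0,s)$ decreases $G_E(\beta^k)$ by at least
$$\varphi(s\,x_j^T\beta^k)-\varphi(s'x_j^T\beta^k)\to\infty.$$
So $X_{s'}$ is not critical. Thus for each $X$, at most one $X_s$ is critical.

By Fubini's theorem, $\{X:X_s\text{ is critical}\}$ is null for some $s$. The map $X\mapsto X_s$ is a linear bijection, so the critical designs form a null set. If $X$ is critical for no $E$, then $\mathcal M^+(X,\varphi)=\mathcal M(X,\varphi)$. □

**Proof of Proposition 1.** Put $j=\lfloor d/(1+\kappa)\rfloor+1$; then $j\le d$. Take $v\in V$ with $d$ nonzero coordinates. Let $E$ index $j$ coordinates of largest modulus, and scale $v$ so that $\min_{n\in E}|v_n|=1$. Then
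$$G_E(tv)\le(d-j)\varphi(t)-j\omega(t).$$
This is unbounded below because $j\kappa>d-j$. Theorem 1 gives the upper bound.

For the lower bound we may assume $\kappa<\infty$. Suppose that $G_E(v^k)$ is bounded above and $t_k=\|v^k\|\to\infty$. Along a subsequence, $v^k/t_k\to v\in V\setminus\{0\}$. Under either hypothesis, $\varphi(v_n^k)/\varphi(t_k)\to1$ whenever $v_n\ne0$. At least $d-\operatorname{card}E$ such indices lie outside $E$. Also $\omega(v_n^k)\le\omega(t_k)$ for all $n$. Dividing $G_E(v^k)$ by $\varphi(t_k)$, we get $d-(1+\kappa)\operatorname{card}E\le0$. Now apply Theorem 1.

The last assertion follows from the two bounds, since $d=N$ in the location model. □

The next lemma is the main step towards Theorem 2(b). Since $\varphi(\lambda t)/\varphi(t)$ need not converge, we average over scales. The end of the proof is the classical argument by which an integral bound improves a growth index; compare Bari and Stechkin (1956) and Bingham, Goldie and Teugels (1987, Chapter 2).

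**Lemma 3.** *Let $\kappa<\infty$ and let $a$ be given by (5). If $v\in V$ and*
$$\sum_{n\in E}|v_n|^a>\sum_{n\notin E}|v_n|^a,$$
*then $\inf_{t>0}G_E(tv)=-\infty$.*

**Proof.** Note that $0\le a\le1$, and normalize $\|v\|=1$. There are $\eta,\delta>0$ such that
$$\sum_{n\in E}|v_n|^q-\sum_{n\notin E}|v_n|^q\ge\eta\quad\text{for }a<q<a+\delta. \tag{6}$$
Fix such a $q$. By (5), there are $q'\in(a,q)$ and $\lambda>1$ with $\Lambda(\lambda)<\lambda^{q'}$. Then $\varphi(\lambda t)\le\lambda^{q'}\varphi(t)$ for large $t$, and so $\varphi(t)=O(t^{q'})$. Therefore
$$F(t)=\int_1^\infty\varphi(tu)u^{-q-1}\,du=t^q\int_t^\infty\varphi(u)u^{-q-1}\,du$$
is finite. For $0<\rho\le1$,
$$0\le F(\rho t)-\rho^qF(t)=\rho^q\int_\rho^1\varphi(tu)u^{-q-1}\,du\le\varphi(t)\log(1/\rho). \tag{7}$$

Suppose that $G_E(tv)\ge-C$ for all $t>0$. Since $\omega\ge\varphi$,
$$\sum_{n\in E}\varphi(tu|v_n|)\le\sum_{n\notin E}\varphi(tu|v_n|)+C.$$
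Integrate against $u^{-q-1}du$ over $[1,\infty)$. By (6) and (7),
$$\eta F(t)\le B\varphi(t)+C/q,\qquad B=\sum_{n:\,v_n\ne0}\log(1/|v_n|).$$
By (B), it follows that $F(t)\le K\varphi(t)$ for all large $t$, where $K=(B+1)/\eta$ *does not depend on $q$*.

For these $t$, the function $J(t)=t^{-q}F(t)$ satisfies
$$J'(t)=-\varphi(t)t^{-q-1}\le-\frac{J(t)}{Kt}.$$
Hence $F(\lambda t)\le\lambda^{q-1/K}F(t)$ for all $\lambda>1$ and all large $t$. Monotonicity of $\varphi$ gives $\varphi\le qF$. Consequently,
$$\varphi(\lambda t)\le qK\lambda^{q-1/K}\varphi(t),\qquad\text{and so}\qquad\Lambda(\lambda)\le\kappa qK\lambda^{q-1/K}.$$
Letting $\lambda\to\infty$ in (5), we obtain $a\le q-1/K$. This is false for $q$ close to $a$. □

**Proof of Theorem 2.** *Sufficiency in (a).* The hypothesis implies that $\omega$ is finite. By monotonicity, it also implies that
$$\limsup_k\frac{\omega(t_k')}{\varphi(t_k)}\le\mu^r\quad\text{whenever }t_k\to\infty\text{ and }t_k'/t_k\to\mu\in[1,\infty). \tag{8}$$
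Let $\operatorname{card}E=\mathcal M(X,\varphi)$, let $\|v^k\|\to\infty$, and let $G_E(v^k)$ be bounded above. We have
$$G_E(v^k)=\sum_{n=1}^N\varphi(v_n^k)-\sum_{n\in E}(\varphi+\omega)(v_n^k).$$
This does not increase if $E$ is replaced by an equally large set of coordinates of largest modulus. Passing to a subsequence, we may thus assume that
$$s_k=\min_{n\in E}|v_n^k|\ge|v_j^k|\ \ (j\notin E),\qquad v^k/\|v^k\|\to v\ne0.$$
Put $\tau=\min_{n\in E}|v_n|$. If $\tau=0$, then $v$ vanishes outside $E$, so $\operatorname{card}E\ge\mathcal M(X,r)$.

If $\tau>0$, then $s_k\to\infty$. From (8) and $\varphi\le\omega$ we get
$$\limsup_k\frac{\omega(v_n^k)}{\varphi(s_k)}\le\Big(\frac{|v_n|}{\tau}\Big)^r\ \ (n\in E),\qquad \liminf_k\frac{\varphi(v_n^k)}{\varphi(s_k)}\ge\Big(\frac{|v_n|}{\tau}\Big)^r\ \ (n\notin E).$$
The second inequality is trivial if $v_n=0$; otherwise it uses (8) with $t_k=|v_n^k|$ and $t_k'=s_k$. Dividing $G_E(v^k)$ by $\varphi(s_k)$ yields $\sum_{n\notin E}|v_n|^r\le\sum_{n\in E}|v_n|^r$.

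In both cases $\mathcal M(X,\varphi)\ge\mathcal M(X,r)$, and Theorem 1 applies.

*Sufficiency in (b).* If $\kappa=\infty$, use Proposition 1. Otherwise $r\le a\le1$. Take $E$ and $v\ne0$ realizing $\mathcal M(X,a)$. If the defining inequality is an equality, then $v_j\ne0$ for some $j\notin E$, and adding $j$ to $E$ makes it strict. By Lemma 3 and Theorem 1,
$$N\varepsilon^*\le\mathcal M(X,a)+1\le\mathcal M(X,r)+1.$$

*Necessity.* For $\lambda>1$ and positive integers $m,l,k$, let $X^{(k)}$ be the design with $p=1$ that has $km$ points equal to $\lambda$ and $kl$ points equal to 1. Here $N=k(m+l)$.

Suppose that $\Lambda(\lambda)>\lambda^r$, and choose $m,l$ with $\lambda^r<l/m<\Lambda(\lambda)$. If $E$ indexes the points equal to $\lambda$, then $G_E(\beta)=kl\varphi(\beta)-km\omega(\lambda\beta)$ is unbounded below. So $N\varepsilon^*\le km$. On the other hand, the sum of $|x_n|^r$ over any $j$ indices is at most $j+km(\lambda^r-1)$, while the total is $k(m\lambda^r+l)$. Hence
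$$\mathcal M(X^{(k)},r)\ge km+k(l-m\lambda^r)/2.$$

Suppose that $\Lambda(\lambda)<\lambda^r$, and choose $m,l$ with $\Lambda(\lambda)<l/m<\lambda^r$. Every $E$ with $\operatorname{card}E\le km$ satisfies
$$G_E(\beta)\ge kl\varphi(\beta)-km\omega(\lambda\beta)\to\infty\quad\text{as }|\beta|\to\infty.$$
So $N\varepsilon^*>km$. On the other hand, using only points equal to $\lambda$, we find
$$\mathcal M(X^{(k)},r)\le\lceil k(m+l\lambda^{-r})/2\rceil,\qquad\text{where }(m+l\lambda^{-r})/2<m.$$

In both cases the violation grows linearly in $k$, for all $y$. □

We turn to Theorem 3 and write $M=\mathcal M(X,\varphi)$. Under (A) and (R), $\omega$ is finite, and
$$\sup_{|h|\le R}|\varphi(t+h)-\varphi(t)|\to0\quad\text{as }|t|\to\infty,\text{ for every }R. \tag{9}$$

**Lemma 4.** *Let $\omega$ be finite and $\operatorname{card}E=M$. Suppose that $v^k\in V$, $\|v^k\|\to\infty$, and $G_E(v^k)$ is bounded above. Then there is an admissible pair $(E,Z)$ with $\gamma(E,Z)<\infty$ such that, along a subsequence, $v^k=w^k+h^k$ with $w^k\in V$ bounded and $h^k\in V$ a $Z$-sequence.*

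**Proof.** Pass to a subsequence along which each coordinate either stays bounded or tends to infinity in modulus. Let $Z$ index the bounded coordinates. If $j\in E\cap Z$, then $G_{E\setminus\{j\}}(v^k)$ is bounded above, contrary to the definition of $M$. So $E\cap Z=\emptyset$.

The restriction map $v\mapsto(v_n)_{n\in Z}$ on $V$ has a linear right inverse on its image. This gives a bounded sequence $w^k\in V$ that agrees with $v^k$ on $Z$. Then $h^k=v^k-w^k$ is a $Z$-sequence, and $Z$ is the zero set of $h^k\neq0$ for large $k$. Finally, $|G_E(h^k)-G_E(v^k)|\le N\omega(\|w^k\|)$, so $\gamma(E,Z)<\infty$. □

The following standard fact is needed for part (c).

**Lemma 5.** *Let $f$ be a real function on $A\subseteq\mathbb R^N$. Call $F:\mathbb R^N\to\mathbb R$ a majorant at $y\in A$ if $F\ge f$ on $A$, $F(y)=f(y)$, and $F$ is differentiable at $y$. The points admitting two majorants with different gradients form a null set.*

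**Proof.** For each such point $y$ there is a positive integer $m$ with $f(y')\le f(y)+m\|y'-y\|$ for all $y'\in A$ within distance $1/m$ of $y$. Group the points by $m$, and then into pieces of diameter at most $1/m$. This gives countably many sets $P$, on each of which $f$ is Lipschitz.

Extend $f|_P$ to a Lipschitz function $\tilde f$ on $\mathbb R^N$. By the theorems of Rademacher and Lebesgue, almost every $y\in P$ is a point of differentiability of $\tilde f$ and a point of outer density one of $P$. For any majorant $F$ at such a point, $F-\tilde f$ is nonnegative on $P$ and vanishes at $y$. Its gradient at $y$ is therefore zero, since otherwise $P$ would miss an open cone near $y$. So all majorants at $y$ have the same gradient, which contradicts $y\in P$. Hence $P$ is null. □

**Proof of Theorem 3.** For an admissible pair, write $T=(E\cup Z)^c$.

*Part (a).* By Theorem 1, it suffices to show that $\Delta(y)>0$ implies $N\varepsilon^*=M$, and that $N\varepsilon^*=M$ implies $\Delta(y)\ge0$.

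Let $\Delta(y)>0$. There are an admissible pair, a $Z$-sequence $h^k$ and $\eta>0$ such that, for all $k$,
$$G_E(h^k)\le Q_{E^c}(y)-Q_Z(y)-\eta.$$
Let $w\in V$ attain $Q_Z(y)$. For $n\in E$, choose $s_n^k$ with
$$\varphi(s_n^k)-\varphi(s_n^k-h_n^k)\ge\omega(h_n^k)-1/k.$$
The right side tends to infinity, so $|s_n^k|\to\infty$. Put $z_n^k=w_n+s_n^k$ on $E$ and $z_n^k=y_n$ elsewhere. By (9), uniformly in $u\in V$ with $\|u\|\le R$,
$$D(w+h^k,z^k)\le Q_Z(y)+G_E(h^k)+\sum_{n\in E}\varphi(s_n^k)+o(1),$$
$$D(u,z^k)\ge Q_{E^c}(y)+\sum_{n\in E}\varphi(s_n^k)+o(1).$$
For large $k$, therefore, no minimizer has norm at most $R$. Since $R$ is arbitrary, $E$ breaks.

Conversely, suppose that a set $E$ of cardinality $M$ breaks. Take vectors $z^k$ equal to $y$ outside $E$ and minimizers $v^k$ of $D(\cdot,z^k)$ with $\|v^k\|\to\infty$. We have $|z_j^k|\to\infty$ for every $j\in E$. Otherwise Lemma 2(a) would bound $G_{E\setminus\{j\}}(v^k)$ above along a subsequence, contrary to the definition of $M$.

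Lemma 2(a) also bounds $G_E(v^k)$ above. So Lemma 4 provides $Z$ and a decomposition $v^k=w^k+h^k$. Let $u\in V$ attain $Q_{E^c}(y)$. By (9), $\varphi(y_n-v_n^k)=\varphi(h_n^k)+o(1)$ for $n\in T$. For $n\in E$, again by (9),
$$\varphi(z_n^k-v_n^k)\ge\varphi(z_n^k-w_n^k)-\omega(h_n^k)=\varphi(z_n^k-u_n)-\omega(h_n^k)+o(1).$$
Summing over $Z$, $T$ and $E$, we get
$$0\ge D(v^k,z^k)-D(u,z^k)\ge Q_Z(y)+G_E(h^k)-Q_{E^c}(y)+o(1).$$
Thus $\Delta(y)\ge0$.

*A reduction.* Consider the following property of an admissible pair:
$$\sum_{n\notin E}\alpha_nx_n=0\quad\text{for some numbers }\alpha_n\text{ with }\alpha_j\ne0\text{ for some }j\in T. \tag{10}$$
Suppose that (10) fails for some admissible pair. If $T=\emptyset$, some nonzero vector of $V$ is supported in $E$. If $j\in T$, then $x_j$ is not in the span of the other rows outside $E$, so some nonzero vector of $V$ is supported in $E\cup\{j\}$.

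In either case $d\le M+1$. By (1), $N\varepsilon^*\le\lfloor(M+2)/2\rfloor\le M$ for all $y$. Then $\Delta\ge0$ everywhere by (a), and (b) and (c) follow. We may therefore assume (10) for all admissible pairs.

*Part (b).* By Lemma 4 and the definition of $M$, some admissible pair has $\gamma(E,Z)<\infty$. Take $\alpha$ and $j$ from (10). For every $u\in V$,
$$\sum_{n\notin E}\alpha_n(y_n-u_n)=\sum_{n\notin E}\alpha_ny_n. \tag{11}$$
Let $y_j\to\infty$ with the other coordinates fixed. By (11), $\max_{n\notin E}|y_n-u_n|\to\infty$ uniformly in $u$. So $Q_{E^c}(y)\to\infty$, while $Q_Z(y)$ does not change. Eventually $\Delta(y)>0$, and (a) applies.

*Part (c).* It suffices to show, for each admissible pair with finite $\gamma=\gamma(E,Z)$, that the equation
$$Q_{E^c}(y)=Q_Z(y)+\gamma \tag{12}$$
holds only on a null set.

Let $\mathcal C$ be the countable set in (S). For each linearly dependent family of rows $(x_n)_{n\in I}$, fix a nontrivial relation $\sum_{n\in I}\theta_nx_n=0$. Discard all $y$ for which $\sum_{n\in I}\theta_ny_n=\sum_{n\in I}\theta_nc_n$ with some $c_n\in\mathcal C$. This removes countably many hyperplanes. For every remaining $y$ and every $u\in V$, the rows $x_n$ with $y_n-u_n\in\mathcal C$ are linearly independent.

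Let $A$ be the set of remaining $y$ that satisfy (12). It is a Borel set, because each $Q_S$ is upper semicontinuous.

Let $y\in A$, let $u\in V$ attain $Q_S(y)$, and put $I=\{n\in S:y_n-u_n\in\mathcal C\}$. By independence, there is a linear map $L:\mathbb R^N\to V$, depending only on the coordinates in $I$, with $(L\xi)_n=\xi_n$ for $n\in I$. Define
$$F_S(y+\xi)=\sum_{n\in S}\varphi\big(y_n-u_n+\xi_n-(L\xi)_n\big).$$
Then $F_S\ge Q_S$, with equality at $y$. The terms with $n\in I$ are constant. So $F_S$ is differentiable at $y$, and its $n$th partial derivative there is $\psi(y_n-u_n)$ for $n\in S\setminus I$.

For $S=Z$, all these choices can be made as functions of $y_Z=(y_n)_{n\in Z}$. Denote the resulting gradient by $g(y_Z)\in\mathbb R^N$. By (12), both $F_{E^c}$ and $F_Z+\gamma$ are majorants at $y$ of the restriction of $Q_{E^c}$ to $A$. By Lemma 5, their gradients agree for $y\in A\setminus A_0$, where $A_0$ is a Borel null set.

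For such $y$, a vector $u$ attaining $Q_{E^c}(y)$ satisfies
$$y_n-u_n\in\mathcal C\cup\psi^{-1}\big(\{g_n(y_Z)\}\big)\quad\text{for all }n\notin E.$$
By (S) and (11), $\sum_{n\notin E}\alpha_ny_n$ then lies in a countable set determined by $y_Z$. Since $\alpha_j\ne0$ and $j\notin Z$, every line parallel to the $j$th axis meets $A\setminus A_0$ in a countable set. By Fubini's theorem, $A$ is null. □

**Proof of Theorem 4.** By convexity, $\omega(t)=c|t|$ for $t\ne0$. If $c=\infty$, apply Lemma 1. Otherwise $\Lambda(\lambda)=\lambda$, and Theorem 2(a) gives $N\varepsilon^*\ge\mathcal M(X,1)$.

Take $E$ and $h\in V\setminus\{0\}$ realizing $\mathcal M(X,1)$. By minimality, $h_n\ne0$ for $n\in E$. Put $z_n^k=kh_n$ on $E$ and $z_n^k=y_n$ elsewhere. Suppose that all minimizers of all $D(\cdot,z^k)$ have norm at most $R$. Choose minimizers $u^k$ and pass to a subsequence with $u^k\to u$.

The functions $D(v,z^k)-\sum_{n\in E}\varphi(kh_n)$ converge, locally uniformly in $v$, to
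$$H(v)=\sum_{n\notin E}\varphi(y_n-v_n)-c\sum_{n\in E}\operatorname{sign}(h_n)\,v_n.$$
So $u$ minimizes $H$ on $V$. For $t>0$,
$$0\le H(u+th)-H(u)\le ct\Big(\sum_{n\notin E}|h_n|-\sum_{n\in E}|h_n|\Big)\le0.$$
Equality throughout shows that some $n\notin E$ has $h_n\ne0$ and
$$\varphi(y_n-u_n-th_n)=\varphi(y_n-u_n)+ct|h_n|\quad\text{for all }t>0.$$
Hence $\varphi$ is affine with slope $c$ on a half-line. For fixed $t$ and large $k$, it follows that
$$D(u^k+th,z^k)-D(u^k,z^k)\le ct\Big(\sum_{n\notin E}|h_n|-\sum_{n\in E}|h_n|\Big)\le0.$$
So $u^k+th$ is a minimizer as well. For $t>2R/\|h\|$ this is a contradiction. Therefore $E$ breaks. □

**Proof of Proposition 2.** Here $\omega=\varphi$, and $G_E$ is continuous and homogeneous of degree $r$. Thus $\mathcal M(X,\varphi)=\mathcal M(X,r)$. Homogeneity also gives $\gamma(E,Z)=2^r\gamma(E,Z)$, so $\gamma(E,Z)\in\{-\infty,0,\infty\}$. By Lemma 4, some admissible pair has $\gamma(E,Z)\le0$. Since $Q_{E^c}\ge Q_Z$, we have $\Delta\ge0$ everywhere. Apply Theorem 3(c). □

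**Proof of Proposition 3.** Both functions are concave on $[0,\infty)$, so $\omega=\varphi$.

(a) As $|\beta|\to\infty$,
$$G_{\{1\}}(\beta)=2\varphi(\beta)-\varphi(4\beta)\to1,\qquad G_{\{2\}}(\beta)=G_{\{3\}}(\beta)=\varphi(4\beta)\to\infty.$$
Hence $\mathcal M(X,\varphi)=1$. The only possible $Z$ is $\emptyset$, and $Q_{\{2,3\}}(y)=\varphi(y_2-y_3)$ by subadditivity. Thus $\Delta(y)=\varphi(y_2-y_3)-1$, and Theorem 3(a) applies.

(b) For $\beta\ne0$,
$$G_{\{1\}}(\beta)=(1-e^{-|\beta|})^2>0,\qquad G_{\{2\}}(\beta)=G_{\{3\}}(\beta)=\varphi(2\beta)>0.$$
If $z$ vanishes outside $\{j\}$, then $D(\beta,z)-D(0,z)\ge G_{\{j\}}(\beta)$, so $0$ is the only minimizer. No single observation breaks, and Theorem 1 gives $N\varepsilon^*=2$ because $G_{\{1\}}$ is bounded. □

## References

Bari, N. K. and Stechkin, S. B. (1956). Best approximations and differential properties of two conjugate functions (in Russian). *Trudy Moskov. Mat. Obshch.* **5**, 483–522.

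Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press, Cambridge.

Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.* **87**, 143–148.

Flores, S. (2015). Sharp non-asymptotic performance bounds for $\ell_1$ and Huber robust regression estimators. *TEST* **24**, 796–812.

Giloni, A. and Padberg, M. (2004). The finite sample breakdown point of $\ell_1$-regression. *SIAM J. Optim.* **14**, 1028–1042.

Gribonval, R. and Nielsen, M. (2007). Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Appl. Comput. Harmon. Anal.* **22**, 335–355.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58**, 1195–1214.

Huber, P. J. (1984). Finite sample breakdown of M- and P-estimators. *Ann. Statist.* **12**, 119–126.

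Liu, J., Jin, J. and Gu, Y. (2015). Robustness of sparse recovery via $F$-minimization: a topological viewpoint. *IEEE Trans. Inform. Theory* **61**, 3996–4014. arXiv:1301.0093.

Mizera, I. and Müller, Ch. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* **27**, 1164–1177. (Statements are numbered here as in the preprint version.)

Mizera, I. and Müller, Ch. H. (2001). The influence of the design on the breakdown point of $\ell_1$-type M-estimators. In: *mODa 6 – Advances in Model-Oriented Design and Analysis*, Physica, Heidelberg, 193–200.

Müller, Ch. H. (1995). Breakdown points for designed experiments. *J. Statist. Plann. Inference* **45**, 413–427.
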